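# Sharp Regularity Thresholds for Quantile Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how regular the reward densities must be for the quantile Bellman fixed point $\eta_m$ to be estimable from $n$ samples at a root-$n$ rate independent of the resolution $m$. For densities that vanish at the endpoints, Cheng and Zhang obtained such a rate in $W_2$ by assuming monotonicity near the endpoints. We prove that bounded variation is enough, and we construct examples showing that this condition is sharp. Suppose that the variation may diverge, however slowly, or that Lipschitz continuity is relaxed to any weaker modulus. Then there is a fixed three-state Markov decision process whose local minimax risk, maximized over $m$, decays as slowly as any prescribed sequence, even in $W_1$. The obstruction is created by the quantile projection: the return distribution itself is estimable at the root-$n$ rate in $W_2$ for all continuous reward densities that are positive on $(0,1)$. In this generality, the $W_2$ error for $\eta_m$ is $O(n^{-1/2}+m^{-1/2})$, and the second term cannot be improved by any prescribed factor tending to zero.

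## 1 Introduction

Reinforcement learning is a general framework for sequential decision making, in which a policy is usually judged by its expected discounted return [14]. In medicine or finance, two policies with the same expectation may carry very different risks. Distributional reinforcement learning [1, 9] therefore studies the whole law of the return. A common way to store this law is to keep $m$ of its quantiles [7], and the resulting algorithms target the fixed point $\eta_m$ of a projected Bellman operator.

A large $m$ is needed for an accurate approximation, so one would like statistical guarantees that do not deteriorate with $m$. Cheng and Zhang [6] proved such guarantees in two regimes. If the reward densities are bounded away from zero, the error is of order $n^{-1/2}$ in $W_\infty$. If they vanish at both endpoints and are monotone nearby, the error has the same order in $W_2$. They also showed that the second result does not extend to $W_p$ for $p>2$.

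This leaves open the role of monotonicity. For a single distribution with CDF $F$ and density $f$, the empirical measure has expected squared $W_2$ error $O(1/n)$ only if $\int F(1-F)/f<\infty$ [3]. An oscillating density can violate this condition even when it is infinitely differentiable and positive inside its support. One might therefore expect that a shape condition is indispensable and that smoothness is irrelevant. For every positive discount factor, we find that no shape condition is needed and that there is a sharp smoothness threshold.

Two effects produce this threshold. The Bellman equation averages over rewards at every scale, which makes the return density monotone on average near the endpoints. The quantile projection replaces these averages by finite sums. Bounded variation keeps the sums close to the averages. Without it, the reward density can be almost zero at every point that a sum uses.

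### 1.1 Our Contributions

We work with a tabular discounted Markov decision process (MDP), a generative model, and the estimator of [6].

Our first contribution is a bound that needs only continuity and interior positivity of the reward densities. Theorem 3.1 gives a $W_2$ error of order $n^{-1/2}+m^{-1/2}$. In particular, the return distribution is estimable at the root-$n$ rate in $W_2$.

Our second contribution is to remove the term $m^{-1/2}$ when the densities have bounded variation near the endpoints. Theorem 3.2 contains Theorem 3.2 of [6] and covers all Lipschitz densities that are positive on $(0,1)$. It also holds over Hellinger neighborhoods, uniformly in both $m$ and $n$.

Our third contribution is a matching obstruction. Theorem 3.3 constructs a fixed MDP whose densities obey any prescribed nonintegrable derivative bound and any prescribed non-Lipschitz modulus of continuity. Along a sequence of resolutions, its local minimax $W_p$ risk stays at almost $m^{-1/p}$ up to arbitrarily large sample sizes. This gives a dichotomy (Corollary 3.2): each class defined by such a bound or modulus admits either the resolution-independent root-$n$ rate or no resolution-independent rate at all.

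### 1.2 Related Work

**Distributional reinforcement learning.** The basic contraction theory is presented in [2]. Rowland et al. [10] proved a contraction in the Cramér distance, and we apply their argument to a Hellinger analogue of that distance. Rowland et al. [11] proved convergence of quantile temporal-difference learning and bounded the approximation error of its fixed point.

**Statistical analysis of reinforcement learning.** Near-minimax $W_1$ rates for the return distribution appear in [12]. Without density assumptions, Zhang et al. [15] obtained the $W_p$ rate $n^{-1/(2p)}$ up to logarithms, which is $n^{-1/4}$ for $p=2$. For quantile fixed points, Cheng, Peng and Zhang [5] proved a $W_\infty$ bound of order $\sqrt{m/n}$ up to logarithms.

The closest work is [6]. Cheng, Li, Peng and Zhang [4] later matched its rates, up to logarithms, with a model-free algorithm under the same two density regimes. In the vanishing regime, both papers use a local $W_2$ contraction derived from endpoint monotonicity. We instead enclose the perturbed fixed point between two explicit arrays; comparison arrays of a different kind appear in [4]. Our construction borrows two devices from [6], namely densities with very low shelves and a perturbation that removes boundary coincidences. Our notion of monotonicity on average is the one-sided $A_1$ condition of Sawyer [13].

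Section 2 fixes the setting, and Section 3 states the results. Section 4 derives them from lemmas that are proved in the appendices. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. Fix a policy $\pi$ and a discount factor $\gamma\in(0,1)$, and put $B=(1-\gamma)^{-1}$. At $(s,a)$, the reward and the next state have the product law $Q_{0,s,a}=\mathcal P_R(\cdot\mid s,a)\otimes P(\cdot\mid s,a)$ on $[0,1]\times\mathcal S$. We write $\mathbb E_s$ for expectation over $A\sim\pi(\cdot\mid s)$ and $(R,S')\sim Q_{0,s,A}$. The return $\sum_{t\ge0}\gamma^tR_t$ from state $s$ has law $\eta^\pi(s)$ on $[0,B]$.

### 2.2 Metrics on the Space of Measures

A law $\mu$ has CDF $F_\mu$ and quantile function $F_\mu^{-1}(u)=\inf\{x:F_\mu(x)\ge u\}$. For $1\le p\le\infty$, let
$$W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_{L^p(0,1)}.$$
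A bar over a metric denotes its maximum over states. A *model* is any family $Q=(Q_{s,a})$ of probability laws on $[0,1]\times\mathcal S$. Its Hellinger distance to $Q_0$ is given by
$$d_H(Q,Q_0)^2=\sum_{s,a}\int\big(\sqrt{dQ_{s,a}}-\sqrt{dQ_{0,s,a}}\big)^2.$$

### 2.3 Distributional Bellman Operator and Quantile Projection Operator

For a model $Q$, let $[\mathcal T_Q\eta](s)$ be the law of $R+\gamma Z$. Here $A\sim\pi(\cdot\mid s)$, $(R,S')\sim Q_{s,A}$, and $Z\sim\eta(S')$ given these variables. With $\tau_i=(2i-1)/(2m)$, the quantile projection is $\Pi_m\mu=m^{-1}\sum_{i=1}^m\delta_{F_\mu^{-1}(\tau_i)}$, applied at each state. It satisfies
$$\|F_{\Pi_m\mu}-F_\mu\|_\infty\le\frac1{2m}.\tag{1}$$
We let $\Pi_\infty$ be the identity. For $1\le m\le\infty$, the operator $\Pi_m\mathcal T_Q$ is a $\gamma$-contraction in $\overline W_\infty$ [2], with fixed point $\eta_m(Q)$. We write $\eta_m=\eta_m(Q_0)$, so that $\eta_\infty=\eta^\pi$.

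For finite $m$, an array $\theta\in[0,B]^{\mathcal S\times[m]}$ represents the laws $\eta_\theta(s)=m^{-1}\sum_i\delta_{\theta(s,i)}$. Let $F^Q_{s,\theta}$ be the CDF of $[\mathcal T_Q\eta_\theta](s)$, and set
$$[\Phi_Q\theta](s,i)=(F^Q_{s,\theta})^{-1}(\tau_i).$$
The map $\Phi_Q$ preserves the coordinatewise order and is a $\gamma$-contraction in the maximum norm. Its fixed point $\theta_m(Q)$ lists the ordered atoms of $\eta_m(Q)$, and $\theta_m=\theta_m(Q_0)$.

### 2.4 Main Assumptions

The first two assumptions are the standing assumptions of [6].

**Assumption 1 (Positive reward densities).** Each reward law has a density $p_{s,a}\le C_0$ that is continuous on $[0,1]$ and positive on $(0,1)$.

Densities are extended by zero to $\mathbb R$. We use the following known consequence.

**Proposition 2.1 ([5]).** Under Assumption 1, each $\eta^\pi(s)$ has a continuous density that is at most $C_0$ and is positive on $(0,B)$.

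**Assumption 2 (No boundary coincidence).** For all finite $m$ and all coordinates $(s,i),(s',j)$, we have $\theta_m(s,i)-\gamma\theta_m(s',j)\notin\{0,1\}$.

The third assumption takes the place of endpoint monotonicity.

**Assumption 3 (Bounded variation at the endpoints).** There are $\kappa>0$ and $V<\infty$ such that each $p_{s,a}$ has total variation at most $V$ on $(-\infty,\kappa]$ and on $[1-\kappa,\infty)$.

This holds if the densities are monotone near the endpoints, or if they are Lipschitz on $[0,1]$. Each density may vanish at either endpoint, at both, or at neither.

**Notation and constants.** The constants $C,c>0$ may depend on the MDP and the policy, but not on $m,n,p,\delta$ or on a perturbed model $Q$. We put $e_{n,\delta}=\sqrt{\log(2/\delta)/n}$ and $1/\infty=0$. The *mirror* of a statement is its version under the reflection $r\mapsto1-r$ of rewards, $x\mapsto B-x$ of returns, and $u\mapsto1-u$ of levels.

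## 3 Main Results

### 3.1 The Quantile Fixed Point Estimator

We observe $n$ independent pairs of reward and next state at each $(s,a)$, independently across $(s,a)$. The data come from $Q_0$ unless stated otherwise. If $\widehat Q$ is the family of empirical laws, the estimator is $\eta_m^{(n)}=\eta_m(\widehat Q)$.

The local minimax risk is
$$\mathcal R_{n,m,p}(c;Q_0)=\inf_{\widehat\eta}\ \sup_{Q:\ d_H(Q,Q_0)\le c/\sqrt n}\mathbb E_Q\,\overline W_p\big(\widehat\eta,\eta_m(Q)\big),$$
where the infimum is over all estimators and $Q$ ranges over models with absolutely continuous rewards. Under Assumptions 1 and 2, Theorem 3.4 of [6] shows that the local asymptotic minimax constant
$$\mathfrak C_{m,p}(Q_0)=\lim_{c\to\infty}\liminf_{n\to\infty}\sqrt n\,\mathcal R_{n,m,p}(c;Q_0)$$
is finite for each finite $m$ and is attained by $\eta_m^{(n)}$.

### 3.2 Continuous Reward Densities

**Theorem 3.1.** Under Assumption 1, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
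$$\overline W_2(\eta_m^{(n)},\eta^\pi)+\overline W_2(\eta_m^{(n)},\eta_m)\le C\big(e_{n,\delta}+m^{-1/2}\big)\qquad\text{for all }1\le m\le\infty.$$

Thus the return distribution, and every fixed point with $m\ge n$, can be estimated at the root-$n$ rate. No condition is placed on how the densities decay or oscillate.

### 3.3 Reward Densities of Bounded Variation

**Theorem 3.2.** Let $Q_0$ satisfy Assumptions 1–3. For every model $Q$,
$$\sup_{1\le m\le\infty}\overline W_2(\eta_m(Q),\eta_m)\le C\,d_H(Q,Q_0).$$
If the data are drawn from $Q$, then for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{1\le m\le\infty}\overline W_2\big(\eta_m^{(n)},\eta_m(Q)\big)\le C\big(e_{n,\delta}+d_H(Q,Q_0)\big).$$

Taking $Q=Q_0$ gives the conclusion of Theorem 3.2 of [6] without monotonicity. Integrating the tail bound and comparing norms on $\mathbb R^m$ gives the following.

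**Corollary 3.1.** Under Assumptions 1–3, for all finite $m,n\ge1$, all $c>0$ and all $1\le p\le\infty$,
$$\mathcal R_{n,m,p}(c;Q_0)\le C(1+c)\,m^{(1/2-1/p)_+}\,n^{-1/2}.$$

The order $n^{-1/2}$ is optimal, since $\inf_m\mathfrak C_{m,1}(Q_0)>0$ by Lemma 4.10 of [6].

### 3.4 Sharpness of the Regularity Condition

An *envelope* is a continuous function $g:(0,1]\to[1,\infty)$. A *modulus* is a concave nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$.

**Theorem 3.3.** Fix $\gamma\in(0,1)$, an envelope $g$ with $\int_0^1g=\infty$, a modulus $\omega$ with $\omega(h)/h\to\infty$ as $h\downarrow0$, and positive numbers $\rho_m\to0$. There are integers $m_1<m_2<\cdots$ such that, for every sequence $N_j\ge1$, some MDP $Q_*$ with three states, one action and deterministic transitions has the following properties.

(a) It satisfies Assumptions 1 and 2. Each reward density $p_s$ vanishes at $0$ and $1$, is infinitely differentiable on $(0,1)$, and satisfies
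$$|p_s'(r)|\le Cg(r),\qquad|p_s(r)-p_s(r')|\le C\omega(|r-r'|).$$

(b) For all $j,n\ge1$ and $1\le p\le\infty$,
$$\mathcal R_{n,m_j,p}(1;Q_*)\ge\min\Big\{\rho_{m_j}m_j^{-1/p},\ \frac{N_j}{\sqrt n}\Big\}.$$
In particular, $\mathfrak C_{m_j,1}(Q_*)\ge N_j$.

(c) For all $j$, $n\le N_j$ and $1\le p\le\infty$,
$$\mathbb P_{Q_*}\big\{\overline W_p(\eta_{m_j}^{(n)},\eta_{m_j}(Q_*))\ge\rho_{m_j}m_j^{-1/p}\big\}\ge\tfrac12.$$

This MDP satisfies every hypothesis of Theorem 3.2 of [6] except monotonicity. The numbers $N_j$ are chosen after the resolutions, so the local minimax constants can grow faster than any prescribed function of $m$. Taking $p=2$ shows that the term $m^{-1/2}$ in Theorem 3.1 cannot be replaced by any prescribed $o(m^{-1/2})$ sequence. Nevertheless, Theorem 3.1 estimates the return distribution of the same MDP at the root-$n$ rate.

To state the dichotomy, consider MDPs with discount $\gamma$ that satisfy Assumptions 1 and 2. Let $\mathcal C_\omega$ contain those whose densities have modulus of continuity $O(\omega)$ on $[0,1]$. Let $\mathcal C^g$ contain those whose densities are $C^1$ on $(0,1)$ with derivative $O(g)$.

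**Corollary 3.2.** If $\omega(h)=O(h)$, then every $Q_0\in\mathcal C_\omega$ satisfies
$$\sup_m\mathcal R_{n,m,2}(1;Q_0)=O(n^{-1/2}).$$
Otherwise, for every sequence $b_n\to0$, some $Q_*\in\mathcal C_\omega$ satisfies
$$\sup_m\mathcal R_{n,m,1}(1;Q_*)\ge b_n\qquad\text{for all sufficiently large }n.$$
The same alternative holds for $\mathcal C^g$, according as $\int_0^1g$ is finite or infinite.

For example, Lipschitz densities give the root-$n$ rate, whereas densities that are Hölder continuous of every order below one admit no resolution-independent rate.

## 4 Proof Outlines

We now derive the theorems from a sequence of lemmas, which are proved in Appendix A. Let $F_{m,s}$, $f_{m,s}$ and $q_{m,s}$ be the CDF, density and quantile function of $[\mathcal T_{Q_0}\eta_m](s)$. Thus
$$f_{m,s}(x)=\mathbb E_s\int p_{s,A}(x-\gamma y)\,\eta_m(S')(dy)\le C_0.\tag{2}$$
We omit the index $m$ when it is fixed.

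### 4.1 Analysis under Continuous Reward Densities

We measure perturbations by a quantity that is small both for nearby models and for empirical models. For $k=(s,a,s')$ and $r\in\mathbb R$, put
$$J_k^Q(r)=Q_{s,a}\big((-\infty,r]\times\{s'\}\big),\qquad J_k=J_k^{Q_0},\qquad b_k(r)=\sup_{r'\le r}|J_k^Q(r')-J_k(r')|.$$
Define $\check J_k^Q,\check J_k,\check b_k$ in the same way for the reflected reward $1-R$. With $0/0=0$, set
$$z(Q)^2=\sum_k\int_0^B\Big(\frac{b_k^2}{J_k+b_k}+\frac{\check b_k^2}{\check J_k+\check b_k}\Big)\,dr.$$

**Lemma 4.1.** For every model $Q$, we have $z(Q)\le Cd_H(Q,Q_0)$. If the data come from $Q$, then $z(\widehat Q)\le C\{d_H(Q,Q_0)+e_{n,\delta}\}$ with probability at least $1-\delta$.

The next lemma replaces endpoint monotonicity. A nondecreasing density would satisfy (3) with $c_*=1$.

**Lemma 4.2.** Under Assumption 1, there is $c_*>0$ such that the following holds for $m=\infty$. If Assumption 3 also holds, then so does the following for all sufficiently large finite $m$. For all $s$, all $h>0$ and all $x$ with $1/(4m)\le F_s(x)\le3/4$,
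$$f_s(x)\ge c_*\,\frac{F_s(x)-F_s(x-h)}h.\tag{3}$$
The mirror inequality also holds. In particular, taking $h=B$,
$$f_s(x)\ge\frac{c_*}B\min\{F_s(x),1-F_s(x)\}\quad\text{whenever this minimum is at least }\frac1{4m}.\tag{4}$$

For $u,v\in[0,1]$ and laws $\mu,\nu$ on $[0,B]$, define
$$\mathsf h(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,\qquad D(\mu,\nu)^2=\int_{\mathbb R}\mathsf h(F_\mu,F_\nu)^2\,dx.$$
Since $D$ is an $L^2$ distance, it satisfies the triangle inequality.

**Lemma 4.3.** Under Assumption 1, for every model $Q$, all collections $\eta,\eta'$ of laws on $[0,B]$, and all $1\le m\le\infty$:

1. $\overline D(\mathcal T_Q\eta,\mathcal T_Q\eta')\le\sqrt\gamma\,\overline D(\eta,\eta')$;
2. $\overline D(\Pi_m\eta,\eta)\le\sqrt{B/m}$;
3. $\overline D(\mathcal T_Q\eta^\pi,\eta^\pi)\le\sqrt2\,z(Q)$;
4. $\overline W_2(\eta,\eta^\pi)\le C\,\overline D(\eta,\eta^\pi)$.

The first three statements and the fixed point equation give
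$$(1-\sqrt\gamma)\,\overline D(\eta_m(Q),\eta^\pi)\le\sqrt2\,z(Q)+\sqrt{B/m}.$$
Apply the fourth statement to $\eta_m(Q)$ and to $\eta_m(Q_0)$. This yields
$$\overline W_2(\eta_m(Q),\eta^\pi)+\overline W_2(\eta_m(Q),\eta_m)\le C\{z(Q)+m^{-1/2}\}.\tag{5}$$
Taking $Q=\widehat Q$ and using Lemma 4.1 proves Theorem 3.1. ∎

### 4.2 Analysis under Reward Densities of Bounded Variation

Assumptions 1–3 hold throughout this subsection. We prove the deterministic estimate
$$\sup_m\overline W_2(\eta_m(Q),\eta_m)\le Cz(Q).\tag{6}$$
Theorem 3.2 then follows from Lemma 4.1 by applying (6) to $Q$ and to $\widehat Q$.

By (5), the difficult case is $z(Q)\ll m^{-1/2}$. In this case we enclose $\theta_m(Q)$ between two arrays obtained by shifting the quantile levels. Let $w(u)=\sqrt{u(1-u)}$. For $|\lambda|\le1/(4\sqrt m)$, define
$$u_i^\lambda=\tau_i+\lambda w(\tau_i),\qquad\theta^\lambda(s,i)=q_s(u_i^\lambda),$$
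so that $\theta^0=\theta_m$. On $[\tau_1,\tau_m]$ we have $w(u)\le\sqrt{2m}\min\{u,1-u\}$ and $|w'(u)|\le\sqrt m$. Hence
$$\Big|\frac{u_i^\lambda}{\tau_i}-1\Big|\vee\Big|\frac{1-u_i^\lambda}{1-\tau_i}-1\Big|\le2|\lambda|\sqrt m\le\frac12,\qquad u_{i+1}^\lambda-u_i^\lambda\ge\frac1{2m}.\tag{7}$$
Call $x$ *admissible* for $s$ if $1/(4m)\le F_s(x)\le1-1/(4m)$. By (7), every $\theta^\lambda(s,i)$ is admissible for $s$.

The following three lemmas hold for all finite $m\ge M$ and all $|\lambda|\le1/(4\sqrt m)$, where $M$ depends only on the MDP and the policy.

**Lemma 4.4.** For every $s$, we have $m^{-1}\sum_i|\theta^\lambda(s,i)-\theta_m(s,i)|^2\le C\lambda^2$.

The main step is that one Bellman update strictly reduces a shift of the levels.

**Lemma 4.5.** There is $\beta\in(0,1)$, independent of $m$ and $\lambda$, such that for all $s$ and all admissible $x$,
$$|F^{Q_0}_{s,\theta^\lambda}(x)-F_s(x)|\le\beta|\lambda|\,w(F_s(x)).$$

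A change of model is controlled by the same weight.

**Lemma 4.6.** There is a constant $C_1$ such that, if $z(Q)\le m^{-1/2}$, then for all $s$ and all admissible $x$,
$$|F^Q_{s,\theta^\lambda}(x)-F^{Q_0}_{s,\theta^\lambda}(x)|\le C_1z(Q)\,w(F_s(x)).$$

The finitely many remaining resolutions are covered by the next lemma.

**Lemma 4.7.** For each finite $m$ there is $C_m$ such that $\|\theta_m(Q)-\theta_m\|_\infty\le C_mz(Q)$ for every $Q$.

We now prove (6). Choose $\varepsilon\in(0,1/4]$ with $(1+2\varepsilon)\beta<1$. Then choose $K\ge1$ with $(1+2\varepsilon)(\beta K+C_1)<K$, and put $\zeta=Kz(Q)$. If $\zeta=0$, then $Q=Q_0$. If $m<M$, we use Lemma 4.7, and if $\zeta>\varepsilon/\sqrt m$, we use (5).

In the remaining case, take $\lambda=\pm\zeta$ and $x=\theta^\lambda(s,i)$. Then $F_s(x)=\tau_i+\lambda w(\tau_i)$, and (7) gives $w(F_s(x))\le(1+2\varepsilon)w(\tau_i)$. By Lemmas 4.5 and 4.6,
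$$|F^Q_{s,\theta^\lambda}(x)-F_s(x)|\le(1+2\varepsilon)\{\beta\zeta+C_1z(Q)\}w(\tau_i)<\zeta w(\tau_i).$$
So $F^Q_{s,\theta^\lambda}(x)$ is above $\tau_i$ for $\lambda=\zeta$ and below $\tau_i$ for $\lambda=-\zeta$. It follows that
$$\Phi_Q\theta^\zeta\le\theta^\zeta,\qquad\Phi_Q\theta^{-\zeta}\ge\theta^{-\zeta}.$$
Iterating the order-preserving contraction $\Phi_Q$ gives $\theta^{-\zeta}\le\theta_m(Q)\le\theta^\zeta$. Lemma 4.4 now proves (6). ∎

### 4.3 Analysis of Sharpness of the Regularity Condition

We use the chain $1\to2\to3\to3$ with reward densities $p_1,p_2,p_3$. The density $p_2$ has very low shelves, so the lowest atoms at state 2 remain well separated at a very large resolution. The density $p_1$ contains a sequence of combs. The gaps of the $j$th comb lie at all the points where $p_1$ enters the target density at the first quantile of resolution $m_j$.

**Lemma 4.8.** Let $\gamma,g,\omega,(\rho_m)$ be as in Theorem 3.3. There are increasing integers $m_j$ and numbers $d_j\in[64\rho_{m_j},1]$ with the following property. For any $\sigma_j\in(0,1/(8m_j)]$, there are densities $p_1,p_2,p_3$ satisfying Theorem 3.3(a), points $\xi_j$, and functions $\psi_j$ such that, with
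$$r_{j,k}=\xi_j-\gamma\theta_{m_j}(2,k),\qquad U_j=\bigcup_{k=1}^{m_j}\Big[r_{j,k}-\frac{d_j}8,\ r_{j,k}+\frac{d_j}8\Big],$$
the following hold for every $j$:

1. $|\theta_{m_j}(1,1)-\xi_j|\le d_j/32$, and $p_1\le2\sigma_j$ on $U_j$;
2. $0\le\psi_j\le p_1$, and $\psi_j=0$ on $U_j$;
3. $\int\psi_j\le1/8$ and $\sum_k\int_{-\infty}^{r_{j,k}}\psi_j\ge1/4$.

Let $Q_*$ be the MDP obtained with $\sigma_j=1/(128m_j^2N_j)$. Fix $j$, omit it from the notation, and put $x_0=\theta_m(1,1)$.

To prove (b), let $\varepsilon=1/(2\sqrt n)$, and define $\widetilde Q$ by replacing $p_1$ with the density
$$\widetilde p_1=\Big(1+\varepsilon\int\psi\Big)p_1-\varepsilon\psi.$$
Since $|\widetilde p_1/p_1-1|\le\varepsilon$, we have $d_H(\widetilde Q,Q_*)\le\varepsilon$. The total variation distance between the two laws of the data is therefore at most $\sqrt n\,\varepsilon=1/2$.

The atoms at states 2 and 3 are the same in both models. Let
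$$H(x)=\sum_k\int_{-\infty}^{x-\gamma\theta_m(2,k)}p_1,$$
and define $\widetilde H$ using $\widetilde p_1$. These are $m$ times the target CDFs at state 1, so $H(x_0)=1/2$.

For $x_0\le x\le x_0+3d/32$, each upper limit $x-\gamma\theta_m(2,k)$ lies in the $k$th interval of $U$. Hence $H(x)\le1/2+2m\sigma(x-x_0)\le1$, and
$$\widetilde H(x)\le H(x)+\frac\varepsilon8-\frac\varepsilon4\le\frac12+2m\sigma(x-x_0)-\frac\varepsilon8.$$
The first quantile at state 1 therefore moves to the right by at least
$$\min\Big\{\frac{3d}{32},\frac{\varepsilon}{16m\sigma}\Big\}=\min\Big\{\frac{3d}{32},\frac{4mN}{\sqrt n}\Big\}.$$
The $\overline W_p$ distance between the two fixed points is at least $m^{-1/p}$ times this amount. By Le Cam's two-point inequality, every estimator has risk at least one quarter of that distance under one of the two models. This proves (b).

To prove (c), note that the empirical quantile $\theta_m(\widehat Q)(1,1)$ equals $R+\gamma\theta_m(\widehat Q)(2,k)$ for some $k$ and some reward $R$ observed at state 1. If every coordinate error is below $d/32$, then $|R-r_{j,k}|<3d/32$, so $R\in U$. For $n\le N$, the probability that some observed reward at state 1 lies in $U$ is at most $2n\sigma\le1/2$. Since $\overline W_p\ge m^{-1/p}\overline W_\infty$ for laws with $m$ equally weighted atoms, (c) follows. ∎

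Finally we prove Corollary 3.2. If $\omega(h)=O(h)$ or $\int g<\infty$, Assumption 3 holds on the corresponding class, and Corollary 3.1 applies. Otherwise we use Theorem 3.3 with $\rho_m=1/m$. For $\mathcal C_\omega$, concavity gives $\omega(h)/h\to\infty$, and we take $g(r)=1/r$. For $\mathcal C^g$, we take $\omega(h)=\sqrt h$. Choose increasing integers $n_j$ such that $b_n\le m_j^{-2}$ for all $n\ge n_j$, and set $N_j=n_{j+1}$. For $n_j\le n\le n_{j+1}$, part (b) gives $\mathcal R_{n,m_j,1}(1;Q_*)\ge m_j^{-2}\ge b_n$. ∎

## 5 Conclusions

In this paper, we have located the regularity threshold for resolution-independent estimation of the quantile fixed point. Bounded variation near the reward endpoints gives the root-$n$ rate in $W_2$. Under any nonintegrable derivative envelope or non-Lipschitz modulus, no rate can be guaranteed even in $W_1$, although the return distribution remains estimable at the root-$n$ rate.

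The threshold concerns classes of densities, and an individual density of unbounded variation may still admit a fast rate. As in [6], the constants in the upper bounds depend on the instance, and the hard resolutions form a subsequence. We have not determined how these constants depend on the horizon.

## Appendix A. Omitted Proofs of Section 4

### A.1 Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** For $b,J,v\ge0$,
$$b\le v\sqrt J+v^2\quad\Longrightarrow\quad\frac{b^2}{J+b}\le4v^2,\tag{8}$$
as one sees by considering $v^2\le J$ and $v^2>J$ separately.

Write $d=d_H(Q,Q_0)$. We have $|(J_k^Q)^{1/2}-J_k^{1/2}|\le d$, and $J_k$ is nondecreasing. Hence $b_k\le2d\sqrt{J_k}+d^2$. The mirror bound also holds, so (8) gives $z(Q)\le Cd$.

Now fix $k=(s,a,s')$, $r$ and $t>0$. Let $n_r$ count the observations at $(s,a)$ that fall in $[0,r]\times\{s'\}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality [8] to these observations conditionally on $n_r$, and apply Bernstein's inequality to $n_r$. With probability at least $1-4e^{-t}$,
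$$\sup_{r'\le r}|J_k^{\widehat Q}(r')-J_k^Q(r')|\le\frac{\sqrt{n_rt/2}}n+\Big|\frac{n_r}n-J_k^Q(r)\Big|\le C\Big(\sqrt{\frac{tJ_k^Q(r)}n}+\frac tn\Big).$$
Let $X$ be the integrand $b_k(r)^2/(J_k(r)+b_k(r))$ computed for $\widehat Q$. Combining the bounds above and using (8) with $v=C(d+\sqrt{t/n})$ gives
$$\mathbb P\{X>C_2(d^2+t/n)\}\le4e^{-t}\qquad(t>0)$$
for a constant $C_2$. Consequently $\mathbb E\exp\{n(X/C_2-d^2)/2\}\le5$. The same holds for the reflected integrands.

The quantity $z(\widehat Q)^2$ is $2B|\mathcal S|^2|\mathcal A|$ times an average of these variables. By Jensen's inequality, the average satisfies the same exponential moment bound. Markov's inequality completes the proof. ∎

**Proof of Lemma 4.2.** Fix $\ell>0$ with $\ell\le\kappa$, $\ell\le\gamma B/2$ and $C_0\ell\le\gamma/2$. When $m=\infty$, omit the condition on $\kappa$ and read $V=0$ below. By Proposition 2.1 and Lemma B.1, there is $c_1\in(0,1]$ such that $f_s\ge c_1C_0$ on $[\ell,B/2]$ for all $s$ and all large $m\le\infty$.

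Write $\mathsf A_hf(x)=h^{-1}\int_{x-h}^xf$, and define
$$\Delta=\sup_{s,\ h>0,\ x\le B/2}\big(c_1\mathsf A_hf_s(x)-f_s(x)\big)_+\le C_0.$$
Only points $x\in[0,\ell]$ contribute to this supremum.

For finite $m$ and a function $\varphi$ of bounded variation, Koksma's inequality gives
$$\Big|\frac1m\sum_j\varphi(q_{s'}(\tau_j))-\int\varphi f_{s'}\Big|\le\frac{\operatorname{var}(\varphi;[0,B])}{2m}.$$
It follows by comparing $\varphi(q_{s'}(u))$ with $\varphi(q_{s'}(\tau_j))$ on each half of the cell $[(j-1)/m,j/m]$. Apply it in (2) to $\varphi(y)=p_{s,a}(x-\gamma y)$. For all $x\le\ell$,
$$f_s(x)=\frac1\gamma\,\mathbb E_sf_{S'}\Big(\frac{x-R}\gamma\Big)+e_s(x),\qquad|e_s(x)|\le\frac V{2m}.$$
For $m=\infty$, this holds with $e_s=0$.

Averaging this identity over $[x-h,x]$ shows that, for $x\le\ell$,
$$c_1\mathsf A_hf_s(x)-f_s(x)\le\frac1\gamma\,\mathbb E_s\big[c_1\mathsf A_{h/\gamma}f_{S'}-f_{S'}\big]\Big(\frac{x-R}\gamma\Big)+\frac Vm.$$
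The argument $(x-R)/\gamma$ is at most $B/2$. The integrand vanishes unless $R\le\ell$, an event of probability at most $\gamma/2$. Hence $\Delta\le\Delta/2+V/m$, that is,
$$f_s(x)\ge c_1\mathsf A_hf_s(x)-\frac{2V}m\qquad(x\le B/2,\ h>0).\tag{9}$$

Put $\ell_1=c_1/(4+8V)$. Suppose that $0<x\le\ell_1$ and $F_s(x)\ge1/(4m)$. Taking $h=x$ in (9) gives $f_s(x)\ge1/m$. Substituting this into (9) gives $(1+2V)f_s(x)\ge c_1\mathsf A_hf_s(x)$ for every $h$, which is (3).

For large $m$, the points $x\ge\ell_1$ with $F_s(x)\le3/4$ lie in a fixed compact subset of $(0,B)$. There $f_s$ is bounded below by Lemma B.1, while $\mathsf A_hf_s\le C_0$. The case $x\le0$ is trivial. The mirror argument completes the proof. ∎

**Proof of Lemma 4.3.** The function $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ is jointly convex and homogeneous of degree one, hence also subadditive.

*Statement 1.* The CDF of $[\mathcal T_Q\eta](s)$ at $x$ is the expectation of $F_{\eta(S')}((x-R)/\gamma)$ under $Q$. Apply Jensen's inequality to $\mathsf h^2$ and integrate in $x$. The change of variables contributes the factor $\gamma$.

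*Statement 2.* Combine (1) with $\mathsf h(u,v)^2\le2|u-v|$.

*Statement 3.* The CDF of $[\mathcal T_Q\eta^\pi](s)$ at $x$ is
$$\sum_{a,s'}\pi(a\mid s)\int J^Q_{s,a,s'}(x-\gamma y)\,\eta^\pi(s')(dy).$$
With $e=|J_k^Q-J_k|\le b_k$, we have
$$\Big(\sqrt{J_k^Q}-\sqrt{J_k}\Big)^2\le\frac{e^2}{J_k^Q+J_k}\le\frac{2e^2}{J_k+e}\le\frac{2b_k^2}{J_k+b_k}.$$
Use subadditivity and integrate over $x\in[0,B]$. The survival functions are handled by the mirror argument, since $\check J_k^Q$ agrees with its left limit almost everywhere. The two contributions sum to at most $2z(Q)^2$.

*Statement 4.* Let $F$ and $q$ be the CDF and quantile function of $\eta^\pi(s)$, and let $G=F_{\eta(s)}$. Up to a null set, $x$ lies between $q(u)$ and $G^{-1}(u)$ exactly when $u$ lies between $F(x)$ and $G(x)$. By Fubini's theorem,
$$W_2(\eta(s),\eta^\pi(s))^2=2\int_0^B\Big|\int_{F(x)}^{G(x)}(q(u)-x)\,du\Big|\,dx\le2\int_0^Be(x)\,|q(G(x))-x|\,dx,$$
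where now $e=|G-F|$.

Put $v=\min\{F,1-F\}$. If $e\le v/2$, then (4) with $m=\infty$ gives $|q(G)-x|\le2Be/(c_*v)$. Otherwise we use $|q(G)-x|\le B$. In both cases the integrand is at most $Ce^2/(v+e)$. Finally, the term of $\mathsf h(F,G)^2$ corresponding to $v$ is at least $e^2/(4(v+e))$. ∎

### A.2 Proofs of Lemmas 4.4–4.7

We begin with two estimates used below. First, (1) gives
$$\mathbb E_sF_{S'}\Big(\frac{x-R}\gamma\Big)\le F_s(x)+\frac1{2m}\le3F_s(x)\qquad\text{for admissible }x.\tag{10}$$

Second, fix a state and $\lambda$, and abbreviate $u_j=u_j^\lambda$, $y_j=\theta^\lambda(s,j)$, $F=F_s$ and $f=f_s$. For $u_j\le3/4$, define the interval
$$K_j=\Big[y_j-\frac{c_*}{8mf(y_j)},\ y_j\Big].$$
By (3), $F$ increases by at most $1/(8m)$ on $K_j$. By (7), these intervals are therefore disjoint and contained in $[0,B]$. Using also (3) with $h=B$, we have
$$F\ge\frac{u_j}2\ \text{ on }K_j,\qquad u_j|K_j|\le\frac B{8m}.\tag{11}$$
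Summing the lengths gives
$$\sum_{j:\,y_j\le a}\frac1{mf(y_j)}\le\frac{8a}{c_*}\qquad\text{whenever }a\ge0\text{ and }F(a)\le\tfrac34.\tag{12}$$
By (12) and its mirror, the sum over all $j$ is at most $16B/c_*$.

**Proof of Lemma 4.4.** By (4) and (7), $w(\tau_j)^2\le2Bf(y_j)/c_*$. Hence, uniformly in $\lambda$,
$$\frac1m\sum_j\frac{w(\tau_j)^2}{f(y_j)^2}\le\frac{2B}{c_*}\sum_j\frac1{mf(y_j)}\le C.$$
The density is bounded away from zero at admissible points, so a change of variables gives
$$\theta^\lambda(s,j)-\theta_m(s,j)=\int_0^\lambda\frac{w(\tau_j)}{f_s(\theta^t(s,j))}\,dt.$$
Minkowski's inequality proves the lemma. ∎

**Proof of Lemma 4.5.** Define the measures
$$\mu_s^\lambda=\sum_j\frac{w(\tau_j)}{mf_s(\theta^\lambda(s,j))}\,\delta_{\theta^\lambda(s,j)}.$$
The same change of variables gives
$$F_s(x)-F^{Q_0}_{s,\theta^\lambda}(x)=\int_0^\lambda\Lambda_s^t(x)\,dt,\qquad\Lambda_s^t(x)=\gamma\,\mathbb E_s\int p_{s,A}(x-\gamma y)\,\mu_{S'}^t(dy).$$
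It suffices to prove that $\Lambda_s^\lambda(x)\le\beta w(F_s(x))$ for all $|\lambda|\le1/(4\sqrt m)$ and all admissible $x$.

*Near the endpoints.* Let $x\le\ell$, where $\ell\le\kappa$ and $C_0\ell\le\gamma/2$. Write $\varphi(y)=p_{s,A}(x-\gamma y)$, and let $y_j$ and $K_j$ refer to the state $S'$. Only the points $y_j\le\ell/\gamma$ contribute, and these have $u_j\le1/2$. The sums below range over these points.

Since $w(\tau_j)^2\le2u_j$, the Cauchy–Schwarz inequality gives
$$\Lambda_s^\lambda(x)^2\le C\Big(\mathbb E_s\sum_j\varphi(y_j)|K_j|\Big)\Big(\mathbb E_s\sum_j\varphi(y_j)u_j|K_j|\Big).$$
The first factor is at most $C_0\ell/\gamma$. For the second, (11) gives
$$\varphi(y_j)u_j|K_j|\le2\int_{K_j}\varphi F_{S'}+\frac B{8m}\operatorname{var}(\varphi;K_j).$$
Summing over the disjoint intervals and using (10), the second factor is at most
$$\frac6\gamma F_s(x)+\frac{BV}{8m}\le CF_s(x).$$
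As $F_s(x)\le1/2$, we obtain $\Lambda_s^\lambda(x)\le C\sqrt\ell\,w(F_s(x))$, with $C$ independent of $\ell$. The mirror bound holds for $x\ge B-\ell$. Fix $\ell$ so small that $C\sqrt\ell\le1/2$.

*In the interior.* Take any sequence $m\to\infty$ with $|\lambda_m|\le1/(4\sqrt m)$. Then $\max_j|u_j^{\lambda_m}-\tau_j|\to0$. By Lemma B.1, the uniform measure on the points $\theta^{\lambda_m}(s,j)$ converges weakly to $\eta^\pi(s)$, and $f_{m,s}\to f_{\infty,s}$ uniformly.

It follows that $\mu_s^{\lambda_m}$ converges to $w(F_{\infty,s}(y))\,dy$ against continuous functions with compact support in $(0,B)$. By (12) and its mirror, the mass near the endpoints is uniformly small. The convergence is therefore weak on $[0,B]$. Lemma B.1 now gives, uniformly in $x$,
$$\Lambda_s^{\lambda_m}(x)\to\mathbb E_sw(Y_x),\qquad Y_x=F_{\infty,S'}\Big(\frac{x-R}\gamma\Big).$$

The variable $Y_x$ has mean $F_{\infty,s}(x)$. For $0<x<B$ it is not constant. Indeed, $R$ has a positive conditional density on $(0,1)$, the interval $((x-1)/\gamma,x/\gamma)$ meets $(0,B)$, and $F_{\infty,S'}$ is strictly increasing on $(0,B)$.

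Strict concavity of $w$ gives $\mathbb E_sw(Y_x)<w(F_{\infty,s}(x))$. Both sides are continuous in $x$, so their ratio has a maximum $\beta_0<1$ over all $s$ and all $x\in[\ell,B-\ell]$. Since the sequence $\lambda_m$ was arbitrary, any $\beta\in(\max\{\beta_0,1/2\},1)$ works for all large $m$. ∎

**Proof of Lemma 4.6.** Suppose first that $F_s(x)\le1/2$, and write $z=z(Q)$. If exactly $i\ge1$ of the points $\theta^\lambda(s',j)$ are at most $y$, then $F_{s'}(y)\ge u_i^\lambda\ge i/(4m)$. Thus the CDF of $\eta_{\theta^\lambda}(s')$ is at most $4F_{s'}$.

Each function $y\mapsto b_k(x-\gamma y)$ is nonnegative and nonincreasing. Integrating over its level sets shows that the difference in the lemma is at most $4I$, where
$$I=\sum_{a,s'}\pi(a\mid s)\int b_{s,a,s'}(x-\gamma y)f_{s'}(y)\,dy.$$
Write $b_k=\{b_k^2/(J_k+b_k)\}^{1/2}(J_k+b_k)^{1/2}$ and apply the Cauchy–Schwarz inequality. Using $f_{s'}\le C_0$ in the first factor and (10) in the second,
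$$I^2\le\frac{C_0z^2}\gamma\Big\{\mathbb E_sF_{S'}\Big(\frac{x-R}\gamma\Big)+I\Big\}\le\frac{C_0z^2}\gamma\{3F_s(x)+I\}.$$
Hence $I\le C(z\sqrt{F_s(x)}+z^2)$. Since $z\le m^{-1/2}\le2\sqrt{F_s(x)}$, the claim follows.

If $F_s(x)>1/2$, apply the mirror argument to the survival functions. These involve left limits of $\check J_k^Q$, whose deviations from the continuous function $\check J_k$ are also bounded by $\check b_k$. ∎

**Proof of Lemma 4.7.** For $x<\theta_m(s,i)$, we have $F_s(x)<\tau_i=F_s(\theta_m(s,i))$. So some term of positive weight in (2) has $\theta_m(s,i)-\gamma\theta_m(s',j)\in(0,1]$. By Assumption 2, this argument lies in $(0,1)$. Thus $f_s$ is bounded away from zero on a neighborhood of each $\theta_m(s,i)$.

Inverting the CDF when the perturbation is small, and using the bound $B$ otherwise, gives
$$\|\Phi_Q\theta_m-\theta_m\|_\infty\le C_m\max_s\|F^Q_{s,\theta_m}-F_s\|_\infty\le C_m\sum_kb_k(1).$$
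The function $b_k$ is constant on $[1,B]$, so $z(Q)^2\ge(B-1)b_k(1)^2/2$. The contraction property of $\Phi_Q$ completes the proof. ∎

### A.3 Proof of Lemma 4.8

*Step 1: state 3 and the scales.* Apply Lemma B.2 to the density $6r(1-r)$ at state 3. This gives a smooth Lipschitz density $p_3$ with no coincidences among the coordinates of state 3. Let $\nu=\eta^\pi(3)$.

Put $x_1=\gamma/10$ and $m_0=\epsilon_0=1$. Given $x_j$, set
$$a_j=\frac{\gamma x_j\,\nu([0,x_j/4])}{128}\in(0,1).$$
Since $g$ is not integrable at zero, there is $g_j\in C_c^\infty((0,x_j/2))$ with $0\le g_j\le g$ and $\int g_j\ge4/a_j$. Put $L_j=1+\|g_j\|_\infty$. Choose $d_j>0$ so small that
$$d_j\le\min\{a_j,\ \min\operatorname{supp}g_j\},\qquad d_j\|g_j'\|_\infty\le1,\qquad m_{j-1}d_j\int g_j\le2^{-j-3},\tag{13}$$
and that $\omega(h)\ge L_jh$ for $h\le d_j$. Since $\omega$ is nondecreasing, the last condition implies
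$$L_j\min\{h,d_j\}\le\omega(h)\qquad(0<h\le1).\tag{14}$$

Next choose $m_j>m_{j-1}$ so large that
$$64\rho_{m_j}\le d_j,\qquad\eta_{m_j}(3)([0,x_j/4])\ge\tfrac12\nu([0,x_j/4]),\qquad\epsilon_j:=\frac\gamma{2m_jd_j}\le\min\{x_j,\epsilon_{j-1}\}.$$
Set $x_{j+1}=\gamma d_j/32$ and continue. None of these choices involves $(\sigma_j)$. Note that $d_j<x_j/2$.

*Step 2: state 2.* The intervals $[x_j/8,2x_j/\gamma]$ lie in $(0,1/5]$. The gap between the $j$th interval and the next has length at least $x_j/16$, and $\epsilon_j\le x_j$. So there is a Lipschitz density $p_2^0$ that equals $\epsilon_j$ on the $j$th interval and is nondecreasing on $[0,1/4]$. We take it to be smooth and positive on $(0,1)$ and zero at the endpoints.

Apply Lemma B.2 with $\vartheta=\min\{1,p_2^0/2\}$. The resulting density satisfies
$$p_2\le2\epsilon_j\ \text{ on }[0,2x_j/\gamma],\qquad p_2\ge\epsilon_j/2\ \text{ on }[x_j/8,x_j/4].$$

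Write $y_{j,k}=\gamma\theta_{m_j}(2,k)$. The target density at state 2 is at most $2\epsilon_j$ on $[0,2x_j/\gamma]$. Hence the points $y_{j,k}$ in $[0,2x_j]$ are separated by at least $\gamma/(2m_j\epsilon_j)=d_j$. Moreover,
$$m_jF_{m_j,2}(x_j/2)\ge m_j\cdot\frac{\epsilon_jx_j}{16}\cdot\frac{\nu([0,x_j/4])}2=\frac{2a_j}{d_j}.$$
By (1) and (13), at least $a_j/d_j$ of the points $y_{j,k}$ lie in $[0,x_j/2]$.

A closed interval of length $d_j$ cannot be covered by disjoint open intervals of that length. So there is $\xi_j\in[x_j,x_j+d_j]$ at distance at least $d_j/2$ from every $y_{j,k}$. The points $r_{j,k}=\xi_j-y_{j,k}$ then have three properties:

- the positive ones are separated by at least $d_j$;
- at least $a_j/d_j$ of them are at least $x_j/2$;
- $U_j\cap[0,1]\subset[3d_j/8,\,2x_j]$.

*Step 3: the combs.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Define
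$$\chi_j(r)=1-\sum_{k:\,r_{j,k}>0}\chi\Big(\frac{r-r_{j,k}}{d_j}\Big),\qquad\psi_j^0=d_jg_j\chi_j.$$
The function $\psi_j^0$ is supported in $[d_j,x_j/2]$, and these intervals are disjoint. Every $\psi_l^0$ vanishes on $U_j$. For $l=j$ this holds by construction. For $l>j$ the support lies below $d_j/64$, and for $l<j$ it lies above $2x_j$.

By (13), $|(\psi_j^0)'|\le1+\|\chi'\|_\infty g_j$, which is at most $C\min\{g,L_j\}$. Also $0\le\psi_j^0\le d_jL_j$. By (14), $\psi_j^0$ has modulus of continuity at most $C\omega$, and $\|\psi_j^0\|_\infty\le\omega(d_j)\to0$. Since the supports are disjoint, every sum $\sum_j\alpha_j\psi_j^0$ with $\alpha_j\in[0,1]$ satisfies the two regularity bounds in Theorem 3.3(a).

The separation of the positive $r_{j,k}$ gives $\chi_j(r)+\chi_j(r+d_j/2)\ge1$ for all $r$. Therefore
$$2\int g_j\chi_j\ge\int\min\{g_j(r),g_j(r+d_j/2)\}\,dr\ge\int g_j-1\ge\frac2{a_j}.$$
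Thus $\int\psi_j^0\ge d_j/a_j$, and the count in Step 2 gives
$$A_j:=\sum_k\int_{-\infty}^{r_{j,k}}\psi_j^0\ge1.$$
On the other hand, (13) gives
$$m_j\sum_{l>j}\int\psi_l^0\le\frac18\qquad(j\ge0).\tag{15}$$

*Step 4: placing the first quantiles.* Now let $(\sigma_j)$ be given. Choose a Lipschitz function $v$, smooth and positive on $(0,1)$ and zero elsewhere, such that $\int v\le1/8$ and $v\le\sigma_j$ on $[0,2x_j]$ for all $j$. A locally finite sum of sufficiently small smooth bumps has these properties.

Let $k_j\le m_j$ be the number of positive $r_{j,k}$, and consider the system
$$\alpha_j=\frac1{A_j}\Big(\frac12-\sum_k\int_{-\infty}^{r_{j,k}}v-k_j\sum_{l>j}\alpha_l\int\psi_l^0\Big),\qquad j\ge1.\tag{16}$$
For $\alpha\in[0,1]^{\mathbb N}$, both subtracted terms lie in $[0,1/8]$, by $m_j\sigma_j\le1/8$ and (15). The right side therefore maps $[0,1]^{\mathbb N}$ into itself and is a $1/8$-contraction in the supremum norm. Its fixed point satisfies $\alpha_jA_j\ge1/4$.

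Put $\psi_j=\alpha_j\psi_j^0$. Let $p_1^0$ be $v+\sum_j\psi_j$ plus a smooth nonnegative bump, supported in $(1/2,1)$, that brings the total mass to one. In view of the supports found in Step 3, equation (16) says exactly that
$$\sum_k\int_{-\infty}^{r_{j,k}}p_1^0=\frac12.$$
Thus the target CDF at state 1 and resolution $m_j$ equals $1/(2m_j)$ at $\xi_j$. It is strictly increasing near $\xi_j$ because $v>0$ on $(0,1)$. Hence
$$F_{m_j,1}(\xi_j-d_j/32)<\frac1{2m_j}<F_{m_j,1}(\xi_j+d_j/32).\tag{17}$$

Finally, apply Lemma B.2 at state 1 with a tolerance $\vartheta\le\min\{1,v/2\}$. This changes the CDF values in (17) by at most $\sup_{(0,2x_j]}\vartheta$. Since $x_j\to0$, we can choose a positive continuous $\vartheta$ that preserves (17) for every $j$.

The resulting MDP satisfies Theorem 3.3(a). Its density $p_1$ is at least $\psi_j$ everywhere and at most $3v/2\le2\sigma_j$ on $U_j$. The remaining assertions follow from (15), (17) and $\alpha_jA_j\ge1/4$. ∎

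## Appendix B. Technical Lemmas for Appendix A

**Lemma B.1.** Suppose Assumption 1 holds. If finite measures $\mu_m$ on $[0,B]$ converge weakly to an atomless measure $\mu$, then
$$\sup_x\Big|\int p_{s,a}(x-\gamma y)\,(\mu_m-\mu)(dy)\Big|\to0.$$
Moreover, $f_{m,s}$, $F_{m,s}$ and $q_{m,s}$ converge uniformly to $f_{\infty,s}$, $F_{\infty,s}$ and $q_{\infty,s}$.

*Proof.* By Pólya's theorem, $\mu_m(I)\to\mu(I)$ uniformly over intervals $I$. The first claim follows because $p_{s,a}$ is a uniform limit of step functions.

By (1) and the $\gamma$-contraction of $\mathcal T_{Q_0}$ in $\overline W_1$ [2], we have $\overline W_1(\eta_m,\eta^\pi)\le B^2/(2m)$. The first claim and (2) give uniform convergence of the densities, and hence of the CDFs. The quantile functions converge uniformly because $F_{\infty,s}$ is a homeomorphism from $[0,B]$ onto $[0,1]$. ∎

The perturbation in the next proof is taken from Lemma E.1 of [6].

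**Lemma B.2.** Fix a state $s$ of the chain $1\to2\to3\to3$. Suppose that $p_s,\dots,p_3$ satisfy Assumption 1 and vanish at $0$ and $1$. Let $\vartheta\le p_s/2$ be positive and continuous on $(0,1)$. There is $\phi\in C^\infty(0,1)$ with $\int\phi=0$ and $|\phi|,|\phi'|\le\vartheta$ such that, after replacing $p_s$ by $p_s+\phi$,
$$\theta_m(s_1,i)-\gamma\theta_m(s_2,k)\notin\{0,1\}\qquad\text{for all }m,i,k\text{ and }\min\{s_1,s_2\}=s.\tag{18}$$
The atoms at states after $s$ are unchanged.

*Proof.* First fix $m$. Let $s'$ be the successor of $s$, and let $G$ be the reward CDF at $s$. The atoms at $s$ solve
$$\frac1m\sum_kG\big(\theta(s,i)-\gamma\theta(s',k)\big)=\tau_i,\qquad i\in[m].$$
These equations are $C^1$ because $p_s$ is continuous on $\mathbb R$. For each $i$, some argument of $G$ lies in $(0,1)$, since $m\tau_i$ is not an integer. So the target density is positive at each atom.

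The Jacobian in $\theta(s,\cdot)$ is therefore a positive diagonal matrix if $s\ne3$. If $s=3$, it is such a matrix times $\mathrm{Id}-\gamma\mathsf K$, with $\mathsf K$ stochastic. In both cases it is invertible. As in Lemma 4.7, positivity of the target density also makes $\theta_m$ continuous under uniform perturbations of $G$.

Choose $E\in C_c^\infty(0,1)$ equal to $-p_s$ at the finitely many arguments that lie in $(0,1)$, and replace $G$ by $G+tE$. By the implicit function theorem, all the coordinates $\theta_m(s,i)$ have the same derivative at $t=0$. This derivative is $1$ if $s\ne3$ and $B$ if $s=3$. Each difference in (18) thus has a nonzero derivative. So (18) holds at resolution $m$ for all sufficiently small $t\ne0$.

Carry out this step for $m=1,2,\dots$ in turn, and let $\Gamma_m>0$ be the least distance of the differences in (18) from $\{0,1\}$ at resolution $m$ after step $m$. Choose the $m$th increment $\phi_m=tE'$ so small that:

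- $|\phi_m|,|\phi_m'|\le2^{-m}\vartheta$ and $\|\phi_m\|_{C^m}\le2^{-m}$;
- each atom at each resolution $l<m$ moves by at most $2^{-m-2}\Gamma_l$.

Then $\phi=\sum_m\phi_m$ is smooth and satisfies the stated bounds. By continuity, the differences at resolution $l$ remain at distance at least $\Gamma_l/2$ from $\{0,1\}$. ∎
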